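# A direct proof of two convergence criteria for a general system of variational inequalities with fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two main theorems of [1]. Under conditions on the parameters, they state that an implicit and an explicit viscosity algorithm converge strongly to a common solution of a system of variational inequalities and countably many fixed point problems exactly when a residual tends to zero. The space is reflexive and strictly convex, and it is uniformly smooth or has a weakly continuous duality map. The mappings that define the problems are nonexpansive and have a common fixed point. One lemma on the asymptotic radius of the iterates handles both algorithms in both classes of spaces, without an auxiliary implicit curve or Reich's theorem. One parameter condition of [1] proves unnecessary, and a misprinted sign is corrected.

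## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and
$$J(u)=\{u^*\in X^*:\langle u,u^*\rangle=\|u\|^2=\|u^*\|^2\}$$
is the normalized duality map. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\varrho$-contraction* if it is $\varrho$-Lipschitz with $\varrho<1$. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$.

Given $A,B:C\to X$ and $\varpi,\varsigma>0$, the general system of variational inequalities asks for $x^*,y^*\in C$ such that
$$
\begin{cases}
\langle \varpi Ay^*+x^*-y^*,J(x-x^*)\rangle\ge0,\\
\langle \varsigma Bx^*+y^*-x^*,J(x-y^*)\rangle\ge0,
\end{cases}
\qquad \forall x\in C. \tag{1}
$$
Suppose that $X$ is smooth and $Q_C$ is a sunny nonexpansive retraction of $X$ onto $C$. Ceng, Gupta and Ansari [4] showed that the first components of the solutions of (1) are the fixed points of
$$G=Q_C(I-\varpi A)Q_C(I-\varsigma B).$$
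As in [1], we define $\mathrm{GSVI}(C,A,B)=\operatorname{Fix}(G)$.

To treat countably many nonexpansive mappings $T_i:C\to C$, Buong and Phuong [3] used the products
$$V_k=T^1T^2\cdots T^k,\qquad T^i=(1-\alpha_i)I+\alpha_iT_i,\qquad \alpha_i\in(0,1),\quad\sum_i\alpha_i<\infty. \tag{2}$$
The paper [1] combines $G$ and $V_k$ with a steepest descent step and a contraction $f$, in an implicit and an explicit algorithm. Its Theorems 3.1 and 3.2 characterize convergence of the iterates $x_k$ to a point $x^\dagger$ of $\mathcal F=\bigcap_i\operatorname{Fix}(T_i)\cap\mathrm{GSVI}(C,A,B)$. They identify the limit through
$$\langle (I-f)x^\dagger,J(x^\dagger-p)\rangle\le0,\qquad\forall p\in\mathcal F. \tag{3}$$
For the sign in (3), see Remark 3.4.

The proofs in [1] take the standard route. For a nonexpansive $S$ with $\operatorname{Fix}(S)=\mathcal F$, one introduces the curve
$$z_t=tf(z_t)+(1-t)Sz_t \tag{4}$$
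and quotes its convergence to a point $z$ as $t\to0^+$. In uniformly smooth spaces this is Reich's theorem [13], as extended by Xu [16]. One then transfers information from the curve to the iterates, obtaining $\limsup_k\langle f(z)-z,J(x_k-z)\rangle\le0$, and finally estimates $\|x_k-z\|$. The two algorithms and the two classes of spaces give four cases.

The most economical treatments of related explicit schemes that we know are those of Suzuki [15], Chancelier [5], and Aoyama and Toyoda [2]. They also rest on the convergence of (4). Written in full, a proof of this kind contains two convergence theorems and a transfer between them.

Our aim is to work with the iterates alone. Lemma 2.2 shows in one argument that the whole sequence converges and that its limit solves (3). The curve, its convergence theorem and the transfer are not needed, and the two classes of spaces are distinguished only in Lemma 2.1. Apart from elementary properties of norms and duality maps, we use only the contraction principle and weak compactness in reflexive spaces.

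Several ingredients come from earlier work.

- Minimizing the asymptotic radius and moving the minimizer towards the anchor is Morales's method for the implicit curve [12]; see the account in [9, Section 3].
- Finding a fixed point as a nearest point of an invariant convex set is classical; compare [6].
- Testing an inequality at nearby points recalls Minty's device [11], and the choice of indices in Lemma 2.4 is in the spirit of Maingé [10].
- The statement of Lemma 2.3 is a case of Suzuki's lemma [14], which goes back to Ishikawa [8]; see also [7]. We prove it by a one-step estimate in place of the usual induction over blocks of iterates.
- Lemma 2.5 and the Lipschitz bound for $I-F$ in Section 2 are known; see [3] and [1, Section 2]. We claim no novelty for Lemma 2.1 either. All three are proved below.

The step we have not seen elsewhere is the replacement of the perturbed minimizer by a nearby *fixed point* that is asymptotically at least as close to the iterates. Because of it, the basic inequality (6) is needed only along a subsequence that may depend on the fixed point. An explicit algorithm supplies such a subsequence.

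## 2. Preliminaries and Algorithms

The space $X$ is *uniformly smooth* if $\rho_X(t)/t\to0$ as $t\to0^+$, where
$$\rho_X(t)=\sup\{\tfrac12(\|u+v\|+\|u-v\|)-1:\|u\|=1,\ \|v\|=t\}.$$
A *gauge* is a continuous increasing bijection $\varphi$ of $[0,\infty)$. Its duality map is given by $J_\varphi(0)=0$ and $J_\varphi(u)=\varphi(\|u\|)\|u\|^{-1}J(u)$ for $u\ne0$. As usual, $J_\varphi$ is called *weakly continuous* if it is single-valued and weak-to-weak\* sequentially continuous. We assume from now on:

**(H1)** $X$ is reflexive and strictly convex, and it is uniformly smooth or has a weakly continuous duality map $J_\varphi$.

By reflexivity, a continuous convex coercive function attains its minimum on every nonempty closed convex set. In particular, nearest points in such sets exist, and strict convexity makes them unique.

The symbol $o(1)$ denotes numbers or vectors that tend to zero as $k\to\infty$, all other parameters being fixed.

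**Lemma 2.1.** *The map $J$ is single-valued, and for each $h\in X$ the function $u\mapsto\langle h,Ju\rangle$ is uniformly continuous on bounded sets.*

*Proof.* Since $J$ is homogeneous and preserves norms, it suffices to work on the unit sphere.

Let $X$ be uniformly smooth. For unit vectors $u,v$, functionals $u^*\in J(u)$, $v^*\in J(v)$, and $t>0$,
$$t\langle h,u^*-v^*\rangle\le\|u+th\|+\|v-th\|-2\le2\rho_X(t\|h\|)+\|u-v\|.$$
Both assertions follow on dividing by $t$ and taking $t$ small.

In the other case, $J=J_\varphi/\varphi(1)$ on the sphere. Let $u_n,v_n$ be unit vectors with $u_n-v_n\to0$. Every subsequence has a further subsequence along which $u_n$ and $v_n$ converge weakly to the same point, and along it $\langle h,J_\varphi u_n-J_\varphi v_n\rangle\to0$. Hence $\langle h,Ju_n-Jv_n\rangle\to0$. ∎

From $2\langle v,Ju\rangle\le\|u\|^2+\|v\|^2$ we obtain
$$2\langle v-u,Ju\rangle\le\|v\|^2-\|u\|^2,\qquad\forall u,v\in X. \tag{5}$$

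The next lemma is the main step.

**Lemma 2.2.** *Let $S:C\to C$ be nonexpansive with $\operatorname{Fix}(S)\ne\emptyset$, and let $f:C\to C$ be a $\varrho$-contraction. Let $\{x_k\}\subset C$ be bounded with $Sx_k-x_k\to0$, and put $r(y)=\limsup_k\|x_k-y\|$. Suppose that for each $p\in\operatorname{Fix}(S)$ there is a subsequence along which*
$$\|x_k-p\|\to r(p)\quad\text{and}\quad\langle x_k-f(x_k),J(x_k-p)\rangle\le o(1). \tag{6}$$
*Then $\{x_k\}$ converges strongly, and its limit is the unique $z\in\operatorname{Fix}(S)$ such that $\langle z-f(z),J(z-p)\rangle\le0$ for all $p\in\operatorname{Fix}(S)$.*

*Proof.* We first show that for all $y\in C$ and $q\in\operatorname{Fix}(S)$ there is $p\in\operatorname{Fix}(S)$ with
$$\|p-q\|\le\|y-q\|\quad\text{and}\quad\|x_k-p\|\le\|x_k-y\|+o(1). \tag{7}$$
The set $K=\{v\in C:\limsup_k(\|x_k-v\|-\|x_k-y\|)\le0\}$ is closed and convex and contains $y$. It is invariant under $S$, because $\|x_k-Sv\|\le\|x_k-v\|+o(1)$. Let $p$ be the point of $K$ nearest to $q$. Since $\|Sp-q\|\le\|p-q\|$, uniqueness gives $Sp=p$. This proves (7).

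The function $r$ is continuous, convex and coercive, so it attains its minimum on $C$. By (7), it does so at some $z\in\operatorname{Fix}(S)$. We show that $r(z)=0$.

Put $h=f(z)-z$ and fix $t\in(0,1)$, so that $z+th\in C$. Let $p_t$ be given by (7) for $y=z+th$ and $q=z$. Along the subsequence that (6) provides for $p_t$, the inequality $r(z)\le r(p_t)$ gives
$$\|x_k-z\|\le\|x_k-p_t\|+o(1)\le\|x_k-z-th\|+o(1).$$
Hence, by (5),
$$\langle h,J(x_k-z-th)\rangle\le\frac{\|x_k-z\|^2-\|x_k-z-th\|^2}{2t}\le o(1).$$
Along the same subsequence, the contraction property and (6) give
$$
\begin{aligned}
(1-\varrho)\|x_k-p_t\|^2&\le\langle (I-f)x_k-(I-f)p_t,J(x_k-p_t)\rangle\\
&\le\langle f(p_t)-p_t,J(x_k-p_t)\rangle+o(1).
\end{aligned}
$$
Combining the last two estimates with $r(z)\le r(p_t)$, we get
$$(1-\varrho)r(z)^2\le\sup_k\big|\langle f(p_t)-p_t,J(x_k-p_t)\rangle-\langle h,J(x_k-z-th)\rangle\big|.$$
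Now let $t\to0^+$. Since $\|p_t-z\|\le t\|h\|$, we have $p_t\to z$ and $f(p_t)-p_t\to h$. The right side therefore tends to zero by Lemma 2.1. Thus $r(z)=0$, that is, $x_k\to z$.

Passing to the limit in (6) gives $\langle z-f(z),J(z-p)\rangle\le0$ for all $p\in\operatorname{Fix}(S)$. If $z'$ is another solution, adding the inequalities for $z$ and $z'$ yields $(1-\varrho)\|z-z'\|^2\le0$. ∎

The following two lemmas are needed only for the explicit algorithm.

**Lemma 2.3.** *Let $S:C\to C$ be nonexpansive, and let $\{x_k\}\subset C$ be bounded with*
$$x_{k+1}=x_k+\lambda_k(Sx_k-x_k)+o(1),$$
*where $0<a\le\lambda_k\le b<1$ for large $k$. Then $Sx_k-x_k\to0$.*

*Proof.* The vectors $w_k=Sx_k-x_k$ are bounded. Put $d=\limsup_k\|w_k\|$ and
$$E(s)=\limsup_k\|x_k-sw_k\|-sd,\qquad s\ge0.$$
Then $|E(s)|\le\sup_k\|x_k\|$. Given $s\ge0$, let $t=(s+b)/(1-b)$, so that $\mu_k:=t-s-(1+t)\lambda_k\ge0$ for large $k$. Since $w_{k+1}=(1-\lambda_k)w_k+Sx_{k+1}-Sx_k+o(1)$, we have
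$$x_{k+1}-tw_{k+1}=(x_k-sw_k)-\mu_kw_k-t(Sx_{k+1}-Sx_k)+o(1).$$
Here $\|Sx_{k+1}-Sx_k\|\le\lambda_kd+o(1)$ and $\mu_k+t\lambda_k=t-s-\lambda_k$. Hence
$$\|x_{k+1}-tw_{k+1}\|\le\|x_k-sw_k\|+(t-s-a)d+o(1),$$
which gives $E(t)\le E(s)-ad$. Thus $\inf E\le\inf E-ad$, and $d=0$. ∎

**Lemma 2.4.** *Let $\{a_k\},\{b_k\}$ be real sequences with $\{a_k\}$ bounded, and put $\bar a=\limsup_ka_k$. Suppose that*
$$\gamma_kb_{k+1}\le a_k-a_{k+1}+e_k,$$
*where $\gamma_k>0$, $\sum_k\gamma_k=\infty$, $e_k\ge0$, and either $\sum_ke_k<\infty$ or $e_k/\gamma_k\to0$. Then $a_k\to\bar a$ and $b_k\le o(1)$ along a common subsequence.*

*Proof.* We may assume $e_k=0$: in the first case replace $a_k$ by $a_k+\sum_{j\ge k}e_j$, and in the second replace $b_{k+1}$ by $b_{k+1}-e_k/\gamma_k$.

If the conclusion fails, there are $\varepsilon>0$ and $m$ such that, for $k\ge m$,
$$a_{k+1}>\bar a-\varepsilon\ \Longrightarrow\ b_{k+1}>\varepsilon\ \Longrightarrow\ a_k\ge a_{k+1}+\varepsilon\gamma_k.$$
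There are arbitrarily large $n$ with $a_n>\bar a-\varepsilon$. Applying the implications for $k=n-1,\dots,m$ in turn gives $a_m-a_n\ge\varepsilon\sum_{k=m}^{n-1}\gamma_k$. This contradicts the boundedness of $\{a_k\}$. ∎

We turn to the algorithms. The remaining standing hypotheses of [1] are as follows.

**(H2)** $Q_C$ is a sunny nonexpansive retraction of $X$ onto $C$. The mappings $G$ and $T_i$ $(i\ge1)$ are nonexpansive, $\mathcal F=\bigcap_i\operatorname{Fix}(T_i)\cap\operatorname{Fix}(G)$ is nonempty, and $V_k$ is given by (2).

**(H3)** $f:C\to C$ is a $\varrho$-contraction with $\varrho\in(0,1)$. The mapping $F:C\to X$ is $\nu$-strongly accretive and $\delta$-strictly pseudocontractive, where $\nu,\delta\in(0,1)$ and $\nu+\delta>1$. That is, for $u,v\in C$,
$$\nu\|u-v\|^2\le\langle Fu-Fv,J(u-v)\rangle\le\|u-v\|^2-\delta\|(I-F)u-(I-F)v\|^2. \tag{8}$$

Of $Q_C$ we use only that it is a nonexpansive map into $C$ that fixes each point of $C$.

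**Lemma 2.5.** *Under (H1) and (H2), the mappings $V_kG$ converge, uniformly on bounded sets, to a nonexpansive $S:C\to C$ with $\operatorname{Fix}(S)=\mathcal F$.*

*Proof.* Fix $p\in\mathcal F$. Put $V^i_k=T^i\cdots T^k$ and $V^i_{i-1}=I$. For $k\ge i$ and $u\in C$,
$$\|V^i_ku-V^i_{k-1}u\|\le\|T^ku-u\|\le2\alpha_k\|u-p\|.$$
So $V^i_k$ converges, uniformly on bounded sets, to a nonexpansive $V^i:C\to C$. Moreover, $V^i=T^iV^{i+1}$ and $\|V^iu-u\|\le2\|u-p\|\sum_{k\ge i}\alpha_k$. Set $S=V^1G$. Clearly $\mathcal F\subset\operatorname{Fix}(S)$.

Conversely, let $Sx=x$ and put $u_i=V^iGx$. Then $u_1=x$, $u_i=T^iu_{i+1}$ and $u_i\to Gx$. Therefore
$$\|x-p\|=\|u_1-p\|\le\|u_2-p\|\le\dots\le\|Gx-p\|\le\|x-p\|.$$
Thus $u_i=(1-\alpha_i)u_{i+1}+\alpha_iT_iu_{i+1}$ lies on the sphere of radius $\|x-p\|$ about $p$, while $u_{i+1}$ and $T_iu_{i+1}$ lie in the corresponding closed ball. Strict convexity forces $u_i=u_{i+1}=T_iu_{i+1}$. Hence every $u_i$ equals $x$, and $T_ix=x=Gx$ for all $i$. ∎

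Let $\tau_k,\iota_k\in[0,1]$ and $\varpi_k\in(0,1]$, and define
$$R_k=\big[(1-\iota_k)V_k+\iota_kQ_C(I-\varpi_kF)\big]G.$$
The implicit algorithm of [1], in which every $\tau_k$ is positive, is
$$x_k=\tau_kf(x_k)+(1-\tau_k)R_kx_k,\qquad k\ge1. \tag{9}$$
The explicit algorithm starts from any $x_1\in C$ and sets
$$x_{k+1}=\tau_kf(x_k)+(1-\tau_k)R_kx_k,\qquad k\ge1. \tag{10}$$
To treat them together, write $x_k^+=x_k$ for (9) and $x_k^+=x_{k+1}$ for (10).

**Lemma 2.6.** *Assume (H1)–(H3) and $\iota_k\varpi_k\to0$. For either algorithm, $\{x_k\}$ is well defined and bounded. With $S$ from Lemma 2.5 and $\lambda_k=(1-\tau_k)(1-\iota_k)$,*
$$x_k^+-x_k=\lambda_k(Sx_k-x_k)+\tau_k(f(x_k)-x_k)+(1-\tau_k)\iota_k(Gx_k-x_k)+o(1). \tag{11}$$
*For each $p\in\mathcal F$ there is $M\ge0$ such that, whenever $\tau_k<1$,*
$$\frac{2\tau_k}{1-\tau_k}\langle x_k^+-f(x_k),J(x_k^+-p)\rangle\le\|x_k-p\|^2-\|x_k^+-p\|^2+M\iota_k\varpi_k. \tag{12}$$

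*Proof.* Comparing the two ends of (8) shows that $I-F$ has Lipschitz constant $\sqrt{(1-\nu)/\delta}<1$. So $I-\varpi_kF=(1-\varpi_k)I+\varpi_k(I-F)$ is nonexpansive, and so is $R_k$.

Fix $p\in\mathcal F$. If $D$ is a sufficiently large closed ball about $p$, the contractions $f$ and $I-F$ map $C\cap D$ into $D$. The mappings $Q_C$, $G$ and $V_k$ do not increase the distance to $p$. By convexity, every $\tau_kf+(1-\tau_k)R_k$ therefore maps $C\cap D$ into itself. In (9) this mapping is a contraction of $C$, so it has a unique fixed point, which lies in $C\cap D$. In (10) we take $D$ large enough to contain $x_1$. In both cases $\{x_k\}\subset D$.

Since $F$ is Lipschitz,
$$\iota_k\|Q_C(I-\varpi_kF)Gx_k-Gx_k\|\le\iota_k\varpi_k\|FGx_k\|\to0.$$
Together with Lemma 2.5, this gives $R_kx_k=(1-\iota_k)Sx_k+\iota_kGx_k+o(1)$, and (11) follows.

Finally, $R_kx_k-x_k^+=\frac{\tau_k}{1-\tau_k}(x_k^+-f(x_k))$. By (5), the left side of (12) is thus at most $\|R_kx_k-p\|^2-\|x_k^+-p\|^2$. Also,
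$$\|R_kx_k-p\|\le\|x_k-p\|+\|R_kp-p\|\le\|x_k-p\|+\iota_k\varpi_k\|Fp\|.$$
Squaring and using boundedness proves (12). ∎

## 3. Main results

It remains to check the hypotheses of Lemma 2.2 for each algorithm. We begin with the implicit one.

**Theorem 3.1.** *Assume (H1)–(H3). Let $\tau_k,\iota_k\in[0,1]$ and $\varpi_k\in(0,1]$ satisfy:*

- *(I1) $\tau_k>0$ for all $k$, and $\limsup_k\tau_k<1$;*
- *(I2) $\limsup_k\iota_k<1$ and $\iota_k\varpi_k/\tau_k\to0$.*

*Then (9) determines a unique sequence $\{x_k\}$. It converges strongly to a point $x^\dagger\in\mathcal F$ if and only if*
$$\tau_k\|(I-f)x_k\|+\iota_k\|(I-G)x_k\|\to0. \tag{13}$$
*In that case $x^\dagger$ is the unique solution of (3) in $\mathcal F$, and (3) also holds with $J_\varphi$ in place of $J$, for any gauge $\varphi$.*

*Proof.* By (I2), $\iota_k\varpi_k\to0$, so Lemma 2.6 applies with $x_k^+=x_k$.

If $x_k\to x^\dagger\in\mathcal F$, then $Sx_k-x_k\to0$ and $Gx_k-x_k\to0$. By (11), also $\tau_k(f(x_k)-x_k)\to0$. This gives (13).

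Conversely, assume (13). Then (11) reads $\lambda_k(Sx_k-x_k)=o(1)$. Since $\liminf_k\lambda_k>0$, we get $Sx_k-x_k\to0$. For $p\in\mathcal F=\operatorname{Fix}(S)$ and large $k$, (12) gives
$$\langle x_k-f(x_k),J(x_k-p)\rangle\le\frac{M\iota_k\varpi_k}{2\tau_k}\to0.$$
So (6) holds along any subsequence on which $\|x_k-p\|$ tends to its upper limit. By Lemma 2.2, $\{x_k\}$ converges to the unique solution of (3). The assertion about $J_\varphi$ holds because $J_\varphi(u)$ is a positive multiple of $J(u)$. ∎

**Theorem 3.2.** *Assume (H1)–(H3). Let $\tau_k,\iota_k\in[0,1]$ and $\varpi_k\in(0,1]$ satisfy:*

- *(E1) $\tau_k>0$ for large $k$, $\limsup_k\tau_k<1$, and $\sum_k\tau_k=\infty$;*
- *(E2) $0<\liminf_k\iota_k\le\limsup_k\iota_k<1$;*
- *(E3) $\sum_k\varpi_k<\infty$ or $\varpi_k/\tau_k\to0$.*

*For any $x_1\in C$, the sequence (10) converges strongly to a point $x^\dagger\in\mathcal F$ if and only if*
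$$\tau_k\|(I-f)x_k\|+\|(I-G)x_k\|\to0. \tag{14}$$
*In that case $x^\dagger$ is the unique solution of (3) in $\mathcal F$, and (3) also holds with $J_\varphi$ in place of $J$, for any gauge $\varphi$.*

*Proof.* By (E3), $\varpi_k\to0$, so Lemma 2.6 applies with $x_k^+=x_{k+1}$.

If $x_k\to x^\dagger\in\mathcal F$, then $x_{k+1}-x_k$, $Sx_k-x_k$ and $Gx_k-x_k$ all tend to zero, and (11) gives (14).

Conversely, assume (14). Then (11) reads
$$x_{k+1}=x_k+\lambda_k(Sx_k-x_k)+o(1).$$
By (E1) and (E2), $0<\liminf_k\lambda_k\le\limsup_k\lambda_k<1$. Lemma 2.3 gives $Sx_k-x_k\to0$, and hence $x_{k+1}-x_k\to0$.

Fix $p\in\mathcal F=\operatorname{Fix}(S)$, and discard finitely many indices so that $0<\tau_k<1$. By (12), (E1) and (E3), Lemma 2.4 applies to
$$a_k=\|x_k-p\|^2,\quad b_{k+1}=\langle x_{k+1}-f(x_k),J(x_{k+1}-p)\rangle,\quad\gamma_k=\frac{2\tau_k}{1-\tau_k},\quad e_k=M\iota_k\varpi_k.$$
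Since $f(x_k)-f(x_{k-1})\to0$, we have $b_k=\langle x_k-f(x_k),J(x_k-p)\rangle+o(1)$. The subsequence given by Lemma 2.4 therefore satisfies (6). By Lemma 2.2, $\{x_k\}$ converges to the unique solution of (3). The assertion about $J_\varphi$ follows as in Theorem 3.1. ∎

**Remark 3.3.** These theorems contain Theorems 3.1 and 3.2 of [1], with the sign corrected as below. The bound $\tau_k\le1-\varrho$ assumed there is relaxed to $\limsup_k\tau_k<1$. Condition (C3) of [1, Theorem 3.2], namely
$$\frac{\tau_{k+1}}{1-(1-\tau_{k+1})\iota_{k+1}}-\frac{\tau_k}{1-(1-\tau_k)\iota_k}\to0,$$
is not needed.

**Remark 3.4.** The theorem statements in [1] print (3) with "$\ge0$", whereas the proofs there obtain "$\le0$". The latter is correct. To see this, take $X=C=\mathbb R$, $A=B=0$, $F=I$, $f\equiv2$ and $\varrho=1/2$, and let each $T_i$ be the projection onto $[0,1]$. Choose $\iota_k=1/2$, $\tau_k=1/(k+1)$ and $\varpi_k=\tau_k^2$. All hypotheses of [1] hold, and so do (13) and (14). Both algorithms converge to $x^\dagger=1$, and for $p=0$ the left side of (3) equals $-1$.

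## References

[1] The source paper, on implicit and explicit iterative algorithms for a general system of variational inequalities with a hierarchical variational inequality constraint for an infinite family of nonexpansive mappings. The copy used here carries no title, author or journal data.

[2] K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[3] N. Buong, N. T. H. Phuong, Strong convergence to solutions for a class of variational inequalities in Banach spaces by implicit iteration methods, J. Optim. Theory Appl. 159 (2013), 399–411.

[4] L.-C. Ceng, H. Gupta, Q. H. Ansari, Implicit and explicit algorithms for a system of nonlinear variational inequalities in Banach spaces, J. Nonlinear Convex Anal. 16 (2015), 965–984.

[5] J.-P. Chancelier, Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces, arXiv:0712.1172.

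[6] K. S. Ha, J. S. Jung, Strong convergence theorems for accretive operators in Banach spaces, J. Math. Anal. Appl. 147 (1990), 330–339.

[7] A. Hester, C. H. Morales, Fixed point approximation under Mann iteration beyond Ishikawa, Comment. Math. Univ. Carolin. 61 (2020), 265–275.

[8] S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc. 59 (1976), 65–71.

[9] U. Kohlenbach, A. Sipoş, The finitary content of sunny nonexpansive retractions, arXiv:1812.04940.

[10] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341–346.

[12] C. H. Morales, Strong convergence theorems for pseudo-contractive mappings in Banach space, Houston J. Math. 16 (1990), 549–557.

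[13] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

[14] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, J. Math. Anal. Appl. 305 (2005), 227–239.

[15] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007), 99–106.

[16] H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.
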